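# A Short Proof of Consistency Equivalence in Qualitative Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan [Tan, 1994] added ceteris paribus conditions to System $Z^+$ so that exceptional subclasses can inherit properties. Tan's main theorem says that these conditions never make a consistent finite database of defaults inconsistent. We give a short proof from the definitions alone, for arbitrary non-negative integer strengths. Starting with any admissible ranking, we lower each world to the best rank of a world that falsifies at least the same defaults, and then break ties by counting falsified defaults. The proof needs no tolerance partition, no priorities or weights on the defaults, and no induction.

## 1 Introduction

System $Z^+$ [Goldszmidt and Pearl, 1996] reads a default such as "birds fly" as a constraint on a ranking of worlds: the most believable flying bird must be ranked below every non-flying bird. Such constraints say little about worlds that are already abnormal, so a penguin that loses the ability to fly also loses its claim to wings. Tan [Tan, 1994] repaired this with *cp-conditions*, which make falsifying a default worse than verifying it when the other defaults are unaffected. Theorem 2 of that paper states that a database remains consistent when all its cp-conditions are imposed.

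Tan's argument splits the defaults into layers using the consistency test for $Z^+$, splits the worlds accordingly, and then subdivides each layer of worlds. A shorter argument can be assembled from later work on c-representations [Kern-Isberner, 2000, Komo and Beierle, 2020]. It uses the same layers of defaults and recursively gives each default a weight that dominates all the lower layers.

In this paper we prove the theorem without layers or weights. Our observation is that an admissible ranking stays admissible when we lower it just enough to make it monotone in the set of falsified defaults. After that, only ties are left to break.

Section 2 recalls System $Z^+$. Section 3 defines the cp-conditions, gives the construction and states the theorem. Earlier arguments are compared in section 4, and the complete proof is in the appendix.

## 2 System $Z^+$

Let $\Omega$ be the set of worlds of a propositional language. A *normality default* $d = \varphi \xrightarrow{\delta} \psi$ consists of two wffs and a non-negative integer *strength* $\delta$, which we omit when it is 0. The models of $\varphi \wedge \psi$ *verify* $d$ and the models of $\varphi \wedge \neg\psi$ *falsify* it. Two worlds *agree* on $d$ if both verify it, both falsify it, or both do neither.

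A *database* $\Delta$ is a finite set of defaults. (Finiteness is implicit in [Tan, 1994]. We return to it at the end of the appendix.) We write $F(\omega)$ for the set of defaults in $\Delta$ that $\omega$ falsifies.

**Definition 1 (Belief Ranking)** *A **belief ranking** is a function $\kappa : \Omega \to \{0,1,2,\ldots\}$ that takes the value 0. For a wff $\varphi$ we put $\kappa(\varphi) = \min\{\kappa(\omega) \mid \omega \models \varphi\}$, where $\min \emptyset = \infty$.*

**Definition 2 (Admissibility)** *A belief ranking $\kappa$ is **admissible** for $\Delta$ if each default $\varphi \xrightarrow{\delta} \psi$ in $\Delta$ satisfies*
$$\kappa(\varphi \wedge \neg\psi) > \kappa(\varphi \wedge \psi) + \delta.$$
*We call $\Delta$ **consistent** when such a ranking exists.*

Since the inequality is strict, $\kappa(\varphi \wedge \psi)$ must be finite, and every world that falsifies a default must have positive rank.

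## 3 Ceteris Paribum Admissibility

The next two definitions are Tan's.

**Definition 3 (CP Conditions)** *Let $S$ be a nonempty subset of $\Delta$ whose greatest strength is $\delta$. Suppose that $\omega$ falsifies every default in $S$, that $\nu$ verifies every default in $S$, and that the two worlds agree on $\Delta \setminus S$. Then $\omega >_\delta \nu$ is a **cp-condition** of $\Delta$.*

(The printed definition in [Tan, 1994] interchanges "verifies" and "falsifies". We follow the examples and proofs of that paper, in which the falsifying world is ranked higher.)

**Definition 4 (CP Admissibility)** *An admissible ranking $\kappa$ is **cp-admissible** if $\kappa(\omega) > \kappa(\nu) + \delta$ whenever $\omega >_\delta \nu$. We call $\Delta$ **cp-consistent** when such a ranking exists.*

A cp-condition $\omega >_\delta \nu$ implies $F(\nu) \subsetneq F(\omega)$, so we look for an admissible ranking that increases with $F$. Let $\kappa$ be any admissible ranking, let $n = |\Delta|$, and let $c$ be a positive integer greater than every strength in $\Delta$. Define

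$$\mu(\omega) = \min\{\kappa(\omega') \mid F(\omega') \supseteq F(\omega)\}, \qquad \lambda(\omega) = c\,\bigl(n\,\mu(\omega) + |F(\omega)|\bigr). \tag{1}$$

In passing from $\kappa$ to $\mu$, a world that falsifies $d$ can only take the rank of a world that also falsifies $d$. The best rank among the falsifiers of $d$ therefore does not drop, and this is why admissibility survives. The term $|F(\omega)|$ breaks ties, and the factor $c$ widens the gaps to accommodate the strengths.

**Theorem 1 (Consistency Equivalence [Tan, 1994])** *A finite set $\Delta$ of normality defaults is cp-consistent exactly when it is consistent.*

The proof consists of checking that $\lambda$ is cp-admissible.

As an illustration, take the penguin database with $d_1 = b \to f$, $d_2 = p \to \neg f$ and $d_3 = p \to b$. The ranking $\kappa$ in table 1 is admissible, but it reverses the cp-condition $\bar{b}pf >_0 \bar{b}p\bar{f}$. The function $\mu$ turns the reversal into a tie, and $\lambda$ resolves the tie in the required direction.

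Table 1: The construction for the penguin database, with $n = 3$ and $c = 1$.

| Worlds | $F$ | $\kappa$ | $\mu$ | $\lambda$ |
|---|---|---|---|---|
| $\bar{b}\bar{p}\bar{f},\ \bar{b}\bar{p}f,\ b\bar{p}f$ | $\emptyset$ | 0 | 0 | 0 |
| $b\bar{p}\bar{f},\ bp\bar{f}$ | $\{d_1\}$ | 1 | 1 | 4 |
| $bpf$ | $\{d_2\}$ | 2 | 2 | 7 |
| $\bar{b}p\bar{f}$ | $\{d_3\}$ | 5 | 2 | 7 |
| $\bar{b}pf$ | $\{d_2,d_3\}$ | 2 | 2 | 8 |

## 4 Related Work

Tan's proof [Tan, 1994] starts from the *tolerance partition* of a consistent database [Pearl, 1990, Goldszmidt and Pearl, 1996]. This is a sequence of layers in which each default is verified by some world that falsifies only defaults of earlier layers. Tan derives layers of worlds from it, proves that the cp-conditions are acyclic, subdivides each layer by repeatedly removing minimal worlds, and defines the ranks recursively. Equation (1) replaces all of these steps. It also gives the strict inequalities that the definitions require, including at strength 0, whereas the printed argument concludes with weak ones.

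The shortest earlier route that we know goes through c-representations [Kern-Isberner, 2000], in the form where a world is ranked by the total weight of the defaults it falsifies. For strength 0, Komo and Beierle [Komo and Beierle, 2020, proof of Proposition 2] note that this ranking is admissible if each weight exceeds the sum of the weights in all earlier layers. Multiplying it by $c$ yields Theorem 1. Written out in full, that argument must establish the tolerance partition by induction, choose the weights recursively, and then verify the resulting ranking. Our proof has only the verification step.

Rapidly growing weights cannot be removed from that approach. Take $2n$ distinct worlds $\nu_i, \omega_i$ over a finite vocabulary. Let $d_i$ be a default of strength 0 that is verified only by $\nu_i$ and falsified exactly by $\omega_i, \nu_{i+1}, \ldots, \nu_n$. Admissibility forces non-negative integer weights to satisfy $\eta_i > \sum_{j<i} \eta_j$, so $\omega_n$ has rank at least $2^{n-1}$. (Komo and Beierle report a related $2^{n-1}$ bound for skeptical c-inference.) In contrast, the ranking with $\kappa(\nu_i) = i-1$, $\kappa(\omega_i) = i$ and 0 elsewhere is admissible, and (1) with $c=1$ turns it into a cp-admissible ranking bounded by $n(n+1)$.

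The ingredients of (1) are familiar. Comparing worlds by inclusion of their falsified defaults is part of conditional entailment [Geffner, 1989] and is the basis of structural inference [Kern-Isberner and Eichhorn, 2014]. System W [Komo and Beierle, 2020] extends both this order and that of System $Z$. Counting falsified defaults to refine a ranking comes from lexicographic inference [Benferhat et al., 1993, Lehmann, 1995]. System W and the lexicographic closure also lead to Theorem 1, but both are defined from the tolerance partition. Finally, $\mu$ is the greatest monotone minorant of $\kappa$, a standard construction for preordered sets. Our contribution is to observe that this construction preserves admissibility and so can replace the partition.

## 5 Conclusion

We have proved Tan's equivalence by turning an arbitrary admissible ranking of a finite database into a cp-admissible one with an explicit formula. The new ranking respects every proper inclusion between sets of falsified defaults, and satisfies $\lambda(\omega) \le cn(\kappa(\omega)+1)$. It need not be the least cp-admissible ranking, which Tan uses for inference, and we do not address the computation of that ranking.

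## A Proofs

**Theorem 1 (Consistency Equivalence)** A finite set $\Delta$ of normality defaults is cp-consistent exactly when it is consistent.

**Proof:** Admissibility is part of cp-admissibility, which gives one direction. For the other, let $\kappa$ be admissible and define $\mu$ and $\lambda$ by (1). The world $\omega$ itself takes part in the minimum defining $\mu(\omega)$, so $\mu(\omega)$ is an integer with $0 \le \mu(\omega) \le \kappa(\omega)$. A world with $\kappa(\omega) = 0$ falsifies no default, and hence has $\lambda(\omega) = 0$. Thus $\lambda$ is a belief ranking.

Let $\omega >_\delta \nu$ be a cp-condition, so that $F(\nu) \subsetneq F(\omega)$. Every world in the minimum for $\mu(\omega)$ is also in the minimum for $\mu(\nu)$, so $\mu(\omega) \ge \mu(\nu)$. Since $|F(\omega)| \ge |F(\nu)| + 1$, we get $\lambda(\omega) - \lambda(\nu) \ge c > \delta$.

It remains to show that $\lambda$ is admissible. Given $d = \varphi \xrightarrow{\delta} \psi$ in $\Delta$, choose a world $\nu$ that verifies $d$ and has $\kappa(\nu) = \kappa(\varphi \wedge \psi)$. If $\omega$ falsifies $d$, then so does every world in the minimum for $\mu(\omega)$. Therefore
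$$\mu(\omega) \ge \kappa(\varphi \wedge \neg\psi) > \kappa(\nu) \ge \mu(\nu).$$
Together with $|F(\omega)| \ge 1$ and $|F(\nu)| \le n$, this gives
$$\lambda(\omega) - \lambda(\nu) \ge c\,(n + 1 - n) = c > \delta.$$
Minimizing over $\omega$, we obtain $\lambda(\varphi \wedge \neg\psi) > \lambda(\nu) + \delta \ge \lambda(\varphi \wedge \psi) + \delta$. This also holds when no world falsifies $d$, because the left side is then $\infty$. □

**Remark (Infinite Sets of Defaults)** The proof allows $\Omega$ to be infinite. If $\Omega$ is finite, we may instead allow $\Delta$ to be infinite. Take $n = |\Omega|$ and $c = 1 + \max_\omega \kappa(\omega)$, and replace $|F(\omega)|$ by the number of worlds $\omega'$ with $F(\omega') \subsetneq F(\omega)$. This number is at most $n$, increases strictly with $F(\omega)$, and vanishes exactly when $F(\omega) = \emptyset$. Also, $c$ exceeds the strength of every default that some world falsifies. The proof uses nothing else about these quantities.

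If both sets are infinite, the equivalence can fail. For atoms $p_1, p_2, \ldots$, the defaults $\top \to p_i$ admit the ranking that is 0 on the all-true world and 1 elsewhere. But the worlds $\omega_k$ that make exactly $p_1, \ldots, p_k$ true satisfy $\omega_1 >_0 \omega_2 >_0 \cdots$, which no belief ranking can respect.

## References

[Benferhat et al., 1993] S. Benferhat, C. Cayrol, D. Dubois, J. Lang and H. Prade. Inconsistency management and prioritized syntax-based entailment. In *Proceedings of IJCAI-93*, 1993.

[Geffner, 1989] H. Geffner. *Default Reasoning: Causal and Conditional Theories*. PhD thesis, University of California, Los Angeles, 1989.

[Goldszmidt and Pearl, 1996] M. Goldszmidt and J. Pearl. Qualitative probabilities for default reasoning, belief revision, and causal modeling. *Artificial Intelligence*, 84:57–112, 1996.

[Kern-Isberner, 2000] G. Kern-Isberner. Conditional indifference and conditional preservation. arXiv:cs/0003009, 2000.

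[Kern-Isberner and Eichhorn, 2014] G. Kern-Isberner and C. Eichhorn. Structural inference from conditional knowledge bases. *Studia Logica*, 102, 2014.

[Komo and Beierle, 2020] C. Komo and C. Beierle. Nonmonotonic inferences with qualitative conditionals based on preferred structures on worlds. arXiv:2005.12713, 2020.

[Lehmann, 1995] D. Lehmann. Another perspective on default reasoning. *Annals of Mathematics and Artificial Intelligence*, 15, 1995. arXiv:cs/0203002.

[Pearl, 1990] J. Pearl. System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning. In *Proceedings of TARK 1990*, pages 121–135, 1990.

[Tan, 1994] S.-W. Tan. Exceptional subclasses in qualitative probability. In *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*, 1994. Posted to arXiv in 2013.
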